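\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand*{\tran}{^{\mathsf{T}}}

\begin{document}
\title{An Elementary Observability Analysis for Visual Inertial Odometry
with Full Self-Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A camera and an IMU (Inertial Measurement Unit) can calibrate each other
while they track motion. Huai \emph{et al.} found that one unknown landmark
makes all intrinsic, extrinsic, and time parameters of a rolling shutter
camera-IMU system weakly observable under general motion. However, their
argument rests on machine-computed ranks of matrices with up to 54 columns,
and on an informal independence argument for the time parameters. We give a
short proof that can be checked by hand. The model is theirs: it is
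noise-free, with constant biases, nonsingular sensor matrices, and known
gravity magnitude. Among the continuous IMU signals that keep the landmark
in front of the camera and its image slower than the shutter, we show that
an open dense set yields a measurement Jacobian of full column rank. The key
fact is that the image of a landmark in general position is unaffected by
just one axis of rotation, the line from the IMU to the landmark. This
separates the IMU from the camera, and each is then handled by comparing
coefficients.
\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{isual} Inertial Odometry (VIO) recovers the trajectory of a
platform from images and IMU readings. Its accuracy depends on many sensor
parameters: the lens model, the biases, scale factors, misalignment, and
$g$-sensitivity of the IMU, the relative pose of the sensors, the offset
between their clocks, and the readout time of a rolling shutter (RS). On
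inexpensive hardware these are poorly known, so one would like to estimate
them together with the motion.

Such full self-calibration makes sense only if the data determine the
parameters. The main result of Huai \emph{et al.}~\cite{huai} is that they
do, locally and under general motion, even with a single unknown landmark.
The proof computes ranks of Lie derivative matrices by automated symbolic
deduction, first to second order in 54 variables and then to third order in
46. The Jacobian columns of the two time parameters are afterwards argued to
be independent of the others in general. A reader can hardly repeat the
first part by hand, and the second part leaves the meaning of ``in general''
open.

This paper proves the result without computing an observability matrix. We
take a first order change of the unknowns that leaves the image observations
unchanged, and show that it vanishes.

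First, the landmark's image velocity is an affine function of the angular
rate, and the kernel of the linear part is the direction from the IMU to the
landmark. This direction involves neither the lens nor the lever arm. Three
differentiations of the resulting identity determine the inertial unknowns
up to one rotation and one scale. The form of the lens polynomial removes
the rotation, and the gravity magnitude removes the scale.

Second, a timing error changes an observation in proportion to the image
velocity, which responds at once to the angular rate. The effect of any
other error depends only on integrals of the inputs. Hence no other error
can compensate a timing error.

Lastly, a dimension argument shows that a single motion suffices, and that
such motions are open and dense. Throughout, we use the noise-free,
constant-bias model of~\cite{huai}, with the landmark in front of the camera
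and its image slower than the shutter. No matrix larger than $3\times3$ is
written out, and no result of~\cite{huai} is used.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model}
sets up the model, and Section~\ref{sec:obs} states and proves the theorem.
Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}
We review results on calibration first, and then those on time parameters
and general inputs.

\subsection{Observability Analysis and Self-Calibration}
Many analyses use the Observability Rank Condition (ORC) of Hermann and
Krener~\cite{hermann}. It has been verified for the camera-IMU extrinsics
with a calibration target~\cite{mirzaei}, with natural
features~\cite{kelly}, and with one point seen by a depth camera~\cite{guo}.
For the full parameter set, the two treatments that we know are~\cite{huai}
and that of Yang \emph{et al.}~\cite{yang}. The latter derives the state
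transition matrix and measurement Jacobians of the linearized system,
concludes observability under fully excited motion, and also identifies
degenerate motions. The symbolic method is extended to constrained motion
in~\cite{noct}.

Closest in technique to ours is the work of Li~\cite{li}, who finds by hand
the null vectors of the Lie derivative matrix of a calibrated system with
unknown biases. That proof also removes terms by multiplying with the
landmark vector, and uses the fact that a vector parallel to two different
landmark directions is zero. Studying the changes that preserve the output
goes back to indistinguishable trajectories~\cite{jones} and continuous
symmetries~\cite{martinelli}. That rotational image flows calibrate a
central camera up to an orthogonal transformation was shown by
Espuny~\cite{espuny}. Our first two steps are a counterpart of this fact for
rotations about the IMU.

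\subsection{Time Parameters and General Motion}
Motions that hide the time offset are studied
in~\cite{limourikis,huai,yang}, and are related to a time shift symmetry
in~\cite{lost}. For analytic systems without delays,
Sussmann~\cite{sussmann} showed that one generic input distinguishes all
distinguishable states. We do not invoke his theorem, but borrow a standard
device from the theory of such inputs (see also~\cite[Ch.~6]{sontag}):
choose an input that leaves the least ambiguity, and consider its
continuations. The narrow pulses in Lemma~\ref{lem:free} are the needle
variations of optimal control.

Table~\ref{tab:compare} compares the closest analyses. We know of no earlier
hand proof for the full parameter set that avoids forming an observability
matrix.

\begin{table}[!htb]
\centering
\caption{The closest analyses and what each computes.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
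\toprule
Analysis & Calibrated params & Main computation \\ \midrule
Huai \emph{et al.}~\cite{huai} & all & symbolic ranks, by machine \\
Yang \emph{et al.}~\cite{yang} & all & linearized observability matrix \\
Li~\cite{li} & IMU biases & Lie derivatives, by hand \\
This paper & all & vector identities, by hand \\ \bottomrule
\end{tabular}
\end{table}

\section{Camera-IMU Model with Self-Calibration}
\label{sec:model}
The model is that of~\cite[Sec.~III and IV]{huai}. We change coordinates so
that all vectors are resolved along the camera axes.

\subsection{Notation and Coordinate Frames}
Let $R=R_{CB}\in SO(3)$ and $p=p_{CB}$ be the orientation and position of
the IMU frame $\{B\}$ in the camera frame $\{C\}$. Let $P$ be the landmark's
position in $\{C\}$, so that $r=P-p$ points from the IMU to the landmark.
The IMU velocity and gravity are $v=Rv^B$ and $g=Rg^B$. We write $r^\times$
for the matrix of $s\mapsto r\times s$, and $s\parallel r$ when $s$ is a
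multiple of $r$, possibly zero.

\subsection{IMU Measurements}
The input is the raw reading $u=(\omega_m,a_m)$. With $A=RM_a$ and
$G=RM_g$, the specific force and angular rate are
\begin{equation}
\label{eq:imu}
\begin{split}
a&=A(a_m-b_a),\\
\omega&=G\,[\omega_m-b_g-T_s(a_m-b_a)].
\end{split}
\end{equation}
Here $b_a,b_g$ are biases and $T_s$ is the $g$-sensitivity. The scale and
misalignment matrices $M_a,M_g$ are invertible, and $M_a$ is lower
triangular. Thus $u\mapsto(\omega,a)$ is an affine bijection.

For a vector $s(t)$, put $s'=\dot s+\omega\times s$. This derivative obeys
the product rule for scalar multiples and cross products. The equations of
motion are
\begin{equation}
\label{eq:motion}
r'=-v,\qquad v'=a+g,\qquad g'=0 .
\end{equation}

\subsection{Camera Measurements}
Let $\gamma=(P_1,P_2)\tran/P_3$. The pinhole radial tangential model places
the landmark at the pixel
\begin{equation}
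\label{eq:pixel}
y=F\phi(\gamma)+y_c,\qquad \phi=\phi_1+\phi_2+\phi_3+\phi_5 ,
\end{equation}
where $F=\mathrm{diag}(f_x,f_y)$ is invertible, $y_c=(c_x,c_y)\tran$, and,
with the tangential coefficients $q=(p_2,p_1)\tran$,
\begin{align*}
\phi_1&=\gamma, & \phi_2&=|\gamma|^2q+2(q\cdot\gamma)\gamma,\\
\phi_3&=k_1|\gamma|^2\gamma, & \phi_5&=k_2|\gamma|^4\gamma .
\end{align*}
The subscript of $\phi_j$ is its degree. The pixel exposed at IMU time $t$
is reported with the camera timestamp
\begin{equation}
\label{eq:stamp}
t^C=t-t_d-\eta(t)\,t_r,\qquad \eta=y_2/H-1/2,
\end{equation}
where $t_d$ is the time offset, $t_r$ the readout time, and $H$ the known
image height. The observation is $z(t^C)=y(t)$.

\subsection{State Variables and Admissible Inputs}
The state without time parameters is
\begin{equation*}
x=\{r,v,g,\;b_g,b_a,M_g,T_s,M_a,\;R,p,\;F,y_c,k_1,k_2,q\},
\end{equation*}
with $P_3>0$ and $g\ne0$. Only $r,v,g$ vary with time. As in~\cite{huai},
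the unobservable global position and yaw are left out. The unknown is
$\xi=\{x(0),t_d,t_r\}$. Since $x$ has 53 degrees of freedom, $\xi$ has 54
once $|g|$ is given.

Fix $\xi$ and $T>0$. A continuous input $u:[0,T]\to\mathbb R^6$ is
\emph{admissible} if
\begin{equation}
\label{eq:admissible}
P_3>0\quad\text{and}\quad t_r\dot y_2<H\quad\text{on }[0,T].
\end{equation}
The second condition says that the landmark's image does not outrun the
shutter. It makes \eqref{eq:stamp} strictly increasing in $t$, so that $z$
is well defined. The admissible inputs form an open set in the uniform norm.
This set is nonempty for small $T$ whenever \eqref{eq:admissible} can be met
at $t=0$.

\section{Observability Analysis}
\label{sec:obs}
We first state the theorem and a lemma on the freedom of the inputs. We then
treat the state without time parameters, its extensions, and the time
parameters. The last subsection assembles the proof.

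\subsection{Observability Analysis Fundamentals}
The unknown $\xi$ is \emph{weakly observable} if inputs and observations can
distinguish it from every other point of some neighborhood. We prove that
one general motion does this.

\begin{theorem}
\label{thm:main}
Consider the model of Section~\ref{sec:model} with one unknown landmark and
known $|g|$. Fix any $\xi$ and $T>0$. For every input in an open dense
subset of the admissible inputs, there are finitely many timestamps whose
observations have a Jacobian relative to $\xi$ of full column rank 54.
Consequently, under such an input, the motion state, all intrinsic and
extrinsic parameters, the time offset, and the readout time are jointly
weakly observable.
\end{theorem}

The formulation by Lie derivatives follows, as shown in
Appendix~\ref{app:orc}.

\begin{corollary}
\label{cor:orc}
The system with state $x$ and outputs $y$ and $|g|^2$ satisfies the ORC at
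every state.
\end{corollary}

Fix a tangent vector $\delta\xi$, for now without constraining $|g|$. Let
$\delta$ denote the derivative along $\delta\xi$ at fixed raw input $u$ and
fixed IMU time $t$. It commutes with $d/dt$. From \eqref{eq:imu},
\begin{equation}
\label{eq:dinput}
\delta\omega=L\omega+Sa+c,\qquad \delta a=Na+d,
\end{equation}
with the constants
\begin{equation}
\label{eq:constants}
\begin{gathered}
L=\delta G\,G^{-1},\quad N=\delta A\,A^{-1},\quad
S=-G\,\delta T_s\,A^{-1},\\
c=G(T_s\,\delta b_a-\delta b_g),\quad d=-A\,\delta b_a .
\end{gathered}
\end{equation}
By \eqref{eq:motion} and \eqref{eq:dinput}, the time derivative of any
smooth function of $(x,\delta x)$ is affine in $(\omega,a)$, with
coefficients smooth in $(x,\delta x)$.

Let $\mathcal U$ be an open set of admissible inputs, $u_0\in\mathcal U$,
and $\sigma\in(0,T)$. Consider the continuations
\begin{equation}
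\label{eq:family}
\mathcal V=\{u\in\mathcal U:\ u=u_0\text{ on }[0,\sigma]\}.
\end{equation}
A \emph{regular instant} is a pair $(u,t)\in\mathcal V\times(\sigma,T)$ at
which $(P\cdot r)\det D\phi(\gamma)\neq0$. For each $u$ the regular times
form an open set, so an identity valid at regular instants may be
differentiated in time. The three lemmas below hold for any such
$\mathcal V$.

\begin{lemma}
\label{lem:free}
(a) The values of $r$ at regular instants contain a nonempty open subset of
$\mathbb R^3$.

(b) Suppose that $\Phi_0+\Phi_1\omega+\Phi_2a=0$ at all regular instants,
where the $\Phi_i$ are continuous functions of $(x,\delta x)$. Then each
$\Phi_i$ vanishes at all regular instants.
\end{lemma}

\begin{proof}
(a) Along $u_0$, let $Q(t)$ be the rotation with $\dot Q=-\omega^\times Q$
and $Q(\sigma)=I$. Keep $\omega$, and add $(t-\sigma)Q\nu$ to $a$ for
$t\ge\sigma$. For small $\nu\in\mathbb R^3$ the input stays in $\mathcal V$.
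Since $(Q\nu)'=0$, the vector $r(t)$ changes by $-(t-\sigma)^3Q\nu/6$, so it
fills an open set. Moreover, $(P\cdot r)\det D\phi$ is a nonzero rational
function of $r$, because $D\phi(0)=I$. It is therefore nonzero on a nonempty
open part of that set.

(b) At a regular instant $(u,t)$, add to $(\omega,a)$ a narrow triangular
pulse with peak value $\nu\in\mathbb R^6$ at $t$. For small $\nu$ the input
stays in $\mathcal V$ however narrow the pulse is. As the width tends to
zero, $(x(t),\delta x(t))$ tends to its unperturbed value by Gronwall's
inequality, and the instant remains regular. In the limit, the identity
holds with the same $\Phi_i$ and with $(\omega,a)+\nu$ in place of
$(\omega,a)$. An affine function that vanishes on an open set is zero.
\end{proof}

We will refer to (b) as comparing coefficients. By \eqref{eq:motion} and
\eqref{eq:pixel}, the image velocity is
\begin{equation}
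\label{eq:flow}
\dot y=Z\omega-Yv,
\end{equation}
where
\begin{equation*}
Y=\frac{\partial y}{\partial P}=\frac1{P_3}F\,D\phi\,[\,I_2\ \ {-\gamma}\,],
\qquad Z=Yr^\times .
\end{equation*}
At a regular instant, $\ker Y=\mathbb RP$. A vector $r\times\omega$ is
orthogonal to $r$ while $P$ is not, so it lies in $\ker Y$ only if it is
zero. This gives the fact on which the proof rests:
\begin{equation}
\label{eq:kernel}
\ker Z=\mathbb R\,r .
\end{equation}

\subsection{Weak Observability without Time Parameters}
Multiplying $r,v,g,p,M_a$ by a common positive factor does not change $y$.
To first order, this is the only ambiguity.

\begin{lemma}
\label{lem:space}
If $\delta y=0$ at all regular instants, then there is a constant $\lambda$
such that
\begin{equation}
\label{eq:scale}
\delta(r,v,g,p,M_a)=\lambda\,(r,v,g,p,M_a)
\end{equation}
at $t=0$, and all other components of $\delta x(0)$ are zero.
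\end{lemma}

\begin{proof}
All identities below are taken at regular instants.

\emph{Step 1: the landmark direction.}
Since $\delta\dot y=0$, \eqref{eq:flow} and \eqref{eq:dinput} give
\begin{equation*}
(\delta Z+ZL)\,\omega+ZS\,a+Zc-\delta(Yv)=0 .
\end{equation*}
Comparing coefficients, $\delta Z=-ZL$ and $ZS=0$. By \eqref{eq:kernel}, the
columns of $S$ are parallel to every value of $r$, so $S=0$ by
Lemma~\ref{lem:free}(a). Varying the identity $Zr=0$ gives
$Z(\delta r-Lr)=0$. Hence
\begin{equation}
\label{eq:dr}
\delta r=Lr+\lambda r ,
\end{equation}
where $\lambda=r\cdot(\delta r-Lr)/|r|^2$ is a smooth function of
$(x,\delta x)$. The camera is not needed again until Step~4.

\emph{Step 2: the gyroscope matrix.}
Insert \eqref{eq:dr} into the variation of $\dot r=r\times\omega-v$. Using
the identity
$Lr\times\omega+r\times L\omega=((\operatorname{tr}L)I-L\tran)(r\times\omega)$,
valid for every matrix $L$, we obtain
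\begin{equation}
\label{eq:dv}
\delta v=Lv+\lambda v-\dot\lambda r+r\times c+W(r\times\omega),
\end{equation}
where $W=(\operatorname{tr}L)I-L-L\tran$ is constant and symmetric. Only the
terms $\dot\lambda r$ and $W(r\times\omega)$ contain the input. Comparing
coefficients of $\omega$ shows that $Wn\parallel r$, and so $n\tran Wn=0$,
for all $n\perp r$. A nonzero quadratic form on $\mathbb R^3$ vanishes on at
most two planes, so $W=0$ by Lemma~\ref{lem:free}(a). Taking the trace gives
$\operatorname{tr}L=0$. Thus $L$ is skew-symmetric.

Now \eqref{eq:dv} expresses $\dot\lambda$ as a smooth function of
$(x,\delta x)$. Hence $\ddot\lambda$ exists and is affine in $(\omega,a)$.

\emph{Step 3: the accelerometer matrix and the biases.}
Put $\Delta s=\delta s-Ls$ and $K=N-L$. As $L$ is skew-symmetric, $\Delta$
obeys the product rule for cross products. Also $\Delta\omega=c$ and
$\Delta a=Ka+d$. Applying $\Delta$ to \eqref{eq:motion} therefore gives
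\begin{equation}
\label{eq:Dmotion}
(\Delta v)'=v\times c+Ka+d+\Delta g,\qquad(\Delta g)'=g\times c .
\end{equation}
By \eqref{eq:dv}, $\Delta v=\lambda v-\dot\lambda r+r\times c$. Substituting
this in the first equation, with $c'=\omega\times c$, yields
\begin{equation}
\label{eq:dg}
\begin{split}
\Delta g+d-\lambda g={}&(\lambda I-K)a+r\times(\omega\times c)
-\ddot\lambda r\\
&+2\dot\lambda v-2v\times c .
\end{split}
\end{equation}
Only the first three terms on the right contain the input.

The coefficients of $\omega$ show that $r\times(s\times c)\parallel r$ for
all $s$. This vector is also orthogonal to $r$, so it is zero, and
$s\times c\parallel r$ for all $s$. If $c\neq0$, the vectors $s\times c$
fill a plane. Hence $c=0$.

The coefficients of $a$ show that $(\lambda I-K)s\parallel r$ for all $s$,
that is, $K\tran n=\lambda n$ for all $n\perp r$. Any two planes $r^\perp$
share a nonzero vector, so $\lambda$ has the same value at all regular
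instants. Two distinct such planes span $\mathbb R^3$, so $K=\lambda I$.

Now $\Delta v=\lambda v$, and \eqref{eq:dg} reads $\Delta g=\lambda g-d$.
The second equation in \eqref{eq:Dmotion} becomes $\omega\times d=0$.
Comparing coefficients, $d=0$.

\emph{Step 4: the lever arm.}
By \eqref{eq:dr}, $\delta P=LP+\lambda P+e$ with the constant vector
$e=\delta p-Lp-\lambda p$. Let
$\tilde\phi=\tilde\phi_2+\tilde\phi_3+\tilde\phi_5$ be the variation of
$\phi$ at fixed $\gamma$, obtained by replacing $q,k_1,k_2$ with
$\delta q,\delta k_1,\delta k_2$. Since $YP=0$,
\begin{equation*}
0=\delta y=\bigl(\delta y_c+\delta F\,\phi+F\tilde\phi+YLP\bigr)+Ye .
\end{equation*}
The right side is a function of $P$ alone, and it vanishes on an open set.
Replacing $P$ with $\mu P$, for $\mu$ near 1, preserves the bracket and
divides $Ye$ by $\mu$. So both vanish. In particular $e\parallel P$ on an
open set, whence $e=0$.

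\emph{Step 5: the lens.}
Write
\begin{equation*}
L=\begin{bmatrix}\theta J&w\\-w\tran&0\end{bmatrix},\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\end{equation*}
and let $E=F^{-1}\delta F$, a diagonal matrix. The vanishing of the bracket
is the polynomial identity
\begin{equation}
\label{eq:lens}
F^{-1}\delta y_c+E\phi+\tilde\phi
+D\phi\,[\,w+\theta J\gamma+(w\cdot\gamma)\gamma\,]=0
\end{equation}
in $\gamma$. Let $m\in\{1,2,3,5\}$ be the degree of $\phi$. Since
$D\phi_m\gamma=m\phi_m$, the terms of degree $m+1$ are
\begin{equation*}
m\,(w\cdot\gamma)\,\phi_m+\tilde\phi_{m+1}=0 .
\end{equation*}
This forces $w=0$ in every case.
\begin{itemize}
\item If $m=3$ or $5$, there is no term $\tilde\phi_{m+1}$.
\item If $m=2$, the inner product with $J\gamma$ gives
$(w\cdot\gamma)(q\cdot J\gamma)=0$, and $q\neq0$.
\item If $m=1$, the inner product with $J\gamma$ gives $\delta q=0$, so
$\tilde\phi_2=0$.
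\end{itemize}
The constant terms of \eqref{eq:lens} now give $\delta y_c=0$. The linear
terms give $E+\theta J=0$, so $E=0$ and $\theta=0$. What remains is
$\tilde\phi=0$. Thus $L=0$, and all eight camera intrinsics have zero
variation.

\emph{Step 6: the original parameters.}
We have $L=S=0$, $c=d=e=0$, and $N=\lambda I$. By \eqref{eq:constants}, the
variations of $G,T_s,b_a,b_g$ vanish and $\delta A=\lambda A$. Also
$\delta p=\lambda p$. From $A=RM_a$,
\begin{equation*}
R\tran\delta R=\lambda I-\delta M_a\,M_a^{-1}.
\end{equation*}
The left side is skew-symmetric and the right side is lower triangular, so
both are zero. Hence $\delta R=0$, $\delta M_a=\lambda M_a$, and
$\delta M_g=0$. Finally, $\delta(r,v,g)-\lambda(r,v,g)$ solves the
homogeneous linear system given by \eqref{eq:motion} with $a=0$. It vanishes
at a regular instant, and hence at $t=0$.
\end{proof}

If $|g|$ is known, then $0=g\cdot\delta g=\lambda|g|^2$, and
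Lemma~\ref{lem:space} gives $\delta x(0)=0$.

\subsection{Discussions on Extensions}
\label{sec:ext}
This subsection is not needed for Theorem~\ref{thm:main}. It covers the
other camera-IMU setups considered in~\cite{huai}.

If $|g|$ is unknown, Lemma~\ref{lem:space} shows that the scale direction
\eqref{eq:scale} is the only one lost.

With several landmarks or two cameras, apply the lemma to each
camera-landmark pair. The relation $\delta M_a=\lambda M_a$ makes $\lambda$
common to all pairs. The stereo baseline $R_0\tran p^{(0)}-R_1\tran p^{(1)}$
then has variation $\lambda$ times itself. So a known nonzero baseline
length can replace the gravity magnitude.

The lens model enters only Lemma~\ref{lem:free}(a) and Step~5. Consider a
radial model $\phi=\psi(|\gamma|^2)\gamma$, with $\psi(0)=1$ and $\psi$ real
analytic in its argument and its parameters. By analyticity,
Lemma~\ref{lem:free}(a) still holds and \eqref{eq:lens} extends to all
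$\gamma$. With $\psi=1+k|\gamma|^2+\cdots$, the quadratic terms of
\eqref{eq:lens} are
\begin{equation*}
(1+2k)(w\cdot\gamma)\gamma+k|\gamma|^2w=0 .
\end{equation*}
Taking $\gamma\perp w$ gives $kw=0$, and then $w=0$. As before, it follows
that $\delta y_c$, $E$, $\theta$, and $\tilde\phi$ vanish. It remains to see
that $\tilde\phi=0$ fixes the distortion parameters. Put $\varrho=|\gamma|$.
\begin{itemize}
\item In the Kannala-Brandt model~\cite{kannala},
$\varrho\psi=\vartheta+\sum_ik_i\vartheta^{2i+1}$ with
$\vartheta=\arctan\varrho$, so every $\delta k_i$ is zero.
\item In the FOV model~\cite{devernay}, after a constant is absorbed in $F$,
$\psi=\arctan(\beta\varrho)/(\beta\varrho)=1-\beta^2\varrho^2/3+\cdots$ with
$\beta>0$, so $\delta\beta=0$.
\item In the extended unified model~\cite{khomutenko} with $\alpha,\beta>0$,
$1/\psi=1-\alpha+\alpha\sqrt{1+\beta\varrho^2}$. Its coefficients of
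$\varrho^2$ and $\varrho^4$ are $\alpha\beta/2$ and $-\alpha\beta^2/8$, so
$\delta\alpha=\delta\beta=0$.
\end{itemize}
The next two subsections apply to these setups as well, using the
observations of all camera-landmark pairs.

\subsection{Observability of Time Parameters}
Fix an admissible input and a timestamp whose exposure time $t$ lies in
$(0,T)$. By \eqref{eq:admissible} and the implicit function theorem, $t$ and
$z$ are $C^1$ functions of $\xi$. Denote their variations at this fixed
timestamp by $\delta t$ and $\delta z$, and put
$\tau=\delta t_d+\eta\,\delta t_r$. Then $\delta z=\delta y+\dot y\,\delta t$,
and \eqref{eq:stamp} gives $\delta t=\tau+t_r\,\delta z_2/H$. Therefore
\begin{equation}
\label{eq:eps}
\Bigl(I_2-\frac{t_r}{H}\,\dot y\,[\,0\ \ 1\,]\Bigr)\delta z
=\delta y+\tau\dot y=:\varepsilon(t).
\end{equation}
The matrix on the left has determinant $1-t_r\dot y_2/H>0$. So $\delta z=0$
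if and only if $\varepsilon(t)=0$.

\begin{lemma}
\label{lem:time}
If $\varepsilon=0$ at all regular instants, then $\delta t_d=\delta t_r=0$,
and $\delta y=0$ at all regular instants.
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, the coefficient of $\omega$ in $\varepsilon$ is
$\tau Z$. It must vanish, and $Z\ne0$, so $\delta t_d+\eta\,\delta t_r=0$.
Since $Y$ has rank 2, Lemma~\ref{lem:free}(a) shows that $\eta$ takes more
than one value. Hence $\delta t_d=\delta t_r=0$ and $\delta y=\varepsilon=0$.
\end{proof}

\subsection{Observability under General Motion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work in the 54-dimensional space of $\delta\xi$ with $g\cdot\delta g=0$.
Call an admissible input \emph{good} if the linear map
$\delta\xi\mapsto(\varepsilon(t_1),\dots,\varepsilon(t_n))$ is injective for
some $t_1,\dots,t_n\in(0,T)$. By \eqref{eq:eps}, this means that the
corresponding observations have a Jacobian of full column rank. They are
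then a locally injective function of $\xi$, by the inverse function theorem.
For fixed $t_i$ the linear map depends continuously on $u$, so the good
inputs form an open set.

To prove density, let $\mathcal U$ be any nonempty open set of admissible
inputs. For $u\in\mathcal U$ and $\sigma\in(0,T)$, define the subspace
\begin{equation*}
\mathcal N(u,\sigma)=\{\delta\xi:\ \varepsilon(t)=0
\text{ for all }t\in(0,\sigma]\}.
\end{equation*}
Choose $(u_0,\sigma)$ to minimize its dimension, and form $\mathcal V$ as
in \eqref{eq:family}. For $u\in\mathcal V$ and $t\in(\sigma,T)$,
\begin{equation*}
\mathcal N(u,t)\subseteq\mathcal N(u,\sigma)=\mathcal N(u_0,\sigma),
\end{equation*}
and minimality forces equality. Thus any
$\delta\xi\in\mathcal N(u_0,\sigma)$ has $\varepsilon=0$ at all regular
instants. Lemmas~\ref{lem:time} and~\ref{lem:space}, with
$g\cdot\delta g=0$, give $\delta\xi=0$. So $\mathcal N(u_0,\sigma)=\{0\}$.
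In a finite-dimensional space, finitely many of the conditions
$\varepsilon(t)=0$ already have only the zero solution. Hence
$u_0\in\mathcal U$ is good.
\end{proof}

Because $\varepsilon(t)$ is continuous in $t$, the times $t_i$ may be moved
slightly. For a good input, any sufficiently high frame rate therefore
supplies suitable timestamps. Some inputs must be excluded, as
Appendix~\ref{app:degenerate} shows.

\section{Conclusion and Future Work}
\label{sec:conclusion}
In the noise-free model with known gravity magnitude, one unknown landmark
and one general admissible motion determine locally the whole calibration of
an RS camera-IMU system. The proof needs only the kernel
relation~\eqref{eq:kernel}, comparison of coefficients, and a dimension
argument. It applies at every value of the parameters allowed by the model,
including zero distortion and zero lever arm.

The argument does not track the order at which the Lie derivatives reach
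full rank, which the computation in~\cite{huai} does provide. Nor does it
list all exceptional motions or measure the conditioning of the good ones.
It would be worthwhile to adapt it to constrained platforms such as ground
vehicles, where Lemma~\ref{lem:free} fails and only some coefficients can be
compared.

\appendices

\section{The Observability Rank Condition}
\label{app:orc}
We prove Corollary~\ref{cor:orc}. The ORC requires that the gradients of the
outputs and of their iterated Lie derivatives, along the drift and input
vector fields, annihilate no nonzero $\delta x(0)$. Suppose that they all
annihilate $\delta x(0)$. The output $|g|^2$ gives $g\cdot\delta g=0$.

Let $\varphi$ be $y$ or one of its iterated Lie derivatives. Under a
constant input, $\delta\varphi(t)$ is analytic in $t$ while $P_3>0$. Its
time derivatives at $0$ are linear combinations of variations of further Lie
derivatives, so they vanish. Thus $\delta\varphi\equiv0$ for every such
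$\varphi$. Repeating this on successive intervals gives $\delta y\equiv0$
for piecewise constant inputs that keep $P_3>0$. By uniform approximation,
the same holds for admissible inputs.

Take $t_d=t_r=0$ and $T$ small, so that admissible inputs exist.
By~\eqref{eq:eps}, $\delta\xi=\{\delta x(0),0,0\}$ lies in the kernel of the
Jacobian in Theorem~\ref{thm:main}. Hence $\delta x(0)=0$, and the rank
is~53. If $R$ is represented by a quaternion whose norm is an extra output,
as in~\cite{huai}, both the dimension and the rank increase by one.

\section{When the Time Parameters Are Unobservable}
\label{app:degenerate}
For completeness, we derive the exceptional cases
of~\cite[Theorem~1]{huai} by the time shift argument (compare~\cite{lost}).
Consider any smooth system $\dot x=f(x,u)$ with observation
$z(t^C)=h(x(t^C+t_d))$, and exposure times in a compact subset of $(0,T)$.
Let $\mu$ be small. If $u$ is constant, then $t\mapsto x(t-\mu)$ is again a
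trajectory, and with the offset $t_d+\mu$ it produces the same observations.
If $h(x(t))$ is constant, then changing $t_d$ alone has no effect. In both
cases $t_d$ is not weakly observable.

For the RS camera, suppose that the landmark stays on one image row, so that
$\eta$ is constant. Then $(t_d-\eta\mu,\,t_r+\mu)$ gives the same
timestamps~\eqref{eq:stamp} as $(t_d,t_r)$, and the two parameters cannot be
separated. This includes the constant observations excluded in~\cite{huai},
and also a landmark that moves along a row. So general motion in
Theorem~\ref{thm:main} cannot be weakened to nonconstant observations.

\end{document}
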